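\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathfrak{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avr}{\mathsf{AV@R}}

\title{Uniqueness in Robust Optimal Control with Conditional Risk Mappings in Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
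We study the total cost of a controlled Markov process evaluated by nested coherent risk mappings. The costs are nonnegative, inf-compact and possibly unbounded, and the mappings are lower semicontinuous. The optimal cost is known to be the minimal solution of the robust dynamic programming equations. We ask when it is also the only nonnegative solution bounded by a multiple of the optimal cost. We prove that this holds, for every discount factor in $(0,1]$ and without a weight function, if along each trajectory the $q$-concavity constants of the one-step mappings have a finite product for some $q$. For a given sequence of state-independent risk measures of finite concavity, which covers all real-valued law-invariant coherent risk measures on $L^1$, this condition is also necessary for uniqueness in all models. We reduce it to explicit series for spectral risk measures with bounded spectra and for mean--semideviations. A constant sequence of law-invariant risk measures satisfies it only in the risk-neutral case.
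\end{abstract}

\section{Introduction}

Infinite horizon control problems are usually solved by finding a solution of the dynamic programming equations and then verifying that it is the optimal cost. With unbounded costs the second step is a real issue, because the equations have many solutions. For the expected total cost with nonnegative one-step costs there is a general answer. Following Whittle \cite{W}, Yu and Bertsekas \cite[Theorem 5.1]{YB} proved that value iteration converges to the optimal cost $V^*$ from every function between $V^*$ and a multiple of $V^*$; see also \cite{Y}. Hence there is no second solution in that range, and knowing the order of magnitude of $V^*$ is enough to identify it.

Risk-averse control replaces the conditional expectations by conditional risk mappings \cite{RS2}. Ruszczy\'nski \cite{R} solved the discounted problem with bounded costs. For unbounded costs, uniqueness has been obtained from weight functions together with contraction or transience conditions \cite{CR,SSO,BG}, and recently from long-run discount conditions \cite{PSY}. For minimax problems it has been obtained from termination conditions \cite{B}. Costs with no upper growth restriction are treated by Chu and Zhang \cite{CZ} and by U\u{g}urlu \cite{U}. The main theorem of \cite{U} concerns nonnegative lower semicontinuous costs and a time-dependent sequence of law-invariant coherent risk mappings on $L^1$. It states that the optimal costs form the \emph{minimal} solution of the optimality equations, and that an optimal policy exists.

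Minimality is hard to verify for a given solution, and the risk-neutral argument for uniqueness does not carry over. That argument uses the fact that the tail of a cost series with finite expectation has vanishing expectation. A nested risk functional is only subadditive, and the risk of the tail may stay bounded away from zero.

In this paper we determine when ``minimal'' can be strengthened to ``unique among solutions of the order of $V^*$''. The answer involves the $q$-concavity constant $M_q(\rho)\ge1$ of a one-step risk measure, a notion from the theory of Banach lattices. The condition on a sequence $(\rho_n)$ is
\begin{equation}\tag{K}\label{K}
\prod_n M_q(\rho_n)<\infty\quad\text{for some }q\in(1,\infty).
\end{equation}
Theorem \ref{main} shows, for semicontinuous models with nonnegative inf-compact costs, that uniqueness holds if the mappings met along each trajectory satisfy \eqref{K}. The mappings may depend on the state and the action, and need not be law invariant. No uniformity over trajectories is required. Theorem \ref{exact} shows that, for every sequence of risk measures allowed in \cite{U}, condition \eqref{K} is necessary as well as sufficient for uniqueness in all models. For example, with $0\le\alpha_n<1$ and $0\le\kappa_n\le1$, it takes the following forms.
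\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
$\rho_n(Z)$ & uniqueness in all models iff\\
\hline
$\avr_{\alpha_n}(Z)$ & $\sum\alpha_n<\infty$\\
$(1-\kappa_n)\E Z+\kappa_n\avr_{\alpha_n}(Z)$, \ $\alpha_n\ge1/2$ & $\sum\kappa_n^2/(1-\alpha_n)^2<\infty$\\
$\E Z+\kappa_n\|(Z-\E Z)_+\|_r$, \ $1\le r\le2$ & $\sum\kappa_n^2<\infty$\\
$\E Z+\kappa_n\|(Z-\E Z)_+\|_r$, \ $2<r<\infty$ & $\sum\kappa_n^{r/(r-1)}<\infty$\\
\hline
\end{tabular}
\end{center}
Thus risk aversion has to fade, and the criterion gives the exact rate. For one fixed law-invariant risk measure other than the expectation, uniqueness fails in some model. On the other hand, \eqref{K} allows nested functionals that are not bounded by any multiple of the expectation. It resembles Kakutani's condition for the equivalence of product measures \cite{Ka}, but it is strictly stronger. To our knowledge, both its sufficiency and its necessity are new.

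The paper is organized as follows. Section 2 introduces the risk measures and the control model. Section 3 states the two main theorems. Section 4 proves them and derives an $\epsilon$-optimal approximation with a stopping rule. Section 5 evaluates the criterion.

\section{Theoretical Background}

\subsection{Coherent Risk Measures}

For a Polish space $S$, let $\cL(S)$ be the set of Borel functions $S\to[0,\infty]$. We put $0\cdot\infty=0$. A \emph{coherent risk measure on $S$} is a functional
\begin{equation}\label{dual}
\rho(Z)=\sup_{\mu\in\cA}\int Z\,d\mu,\qquad Z\in\cL(S),
\end{equation}
where $\cA$ is a nonempty set of Borel probability measures. It is monotone, subadditive and positively homogeneous, and it commutes with the addition of nonnegative constants. It is continuous along increasing sequences and satisfies Fatou's inequality.

A Borel set $B$ is \emph{null} if $\rho(\one_B)=0$. Changing $Z$ on a null set does not change $\rho(Z)$, and $\{Z=\infty\}$ is null if $\rho(Z)<\infty$. The \emph{support} of $\rho$ is the complement of the largest open null set. It meets every set that is not null.

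On $S=[0,1]$, the symbols $\bbP$ and $\E$ refer to Lebesgue measure, and $\rho$ is \emph{law invariant} if $\rho(Z)$ depends only on the law of $Z$. The elements of $\cA$ are then absolutely continuous and are identified with their densities. Moreover, $\rho\ge\E$ \cite[Section 4.5]{FS}. The risk measures of \cite{U} are law invariant, coherent and real-valued on $L^1$. They are norm continuous and have the form \eqref{dual} with densities bounded by a constant $L$ \cite{RS1}. Hence they satisfy
\begin{equation}\label{L1}
\E Z\le\rho(Z)\le L\,\E Z,\qquad Z\ge0.
\end{equation}

We write $|(z_i)|_q=(\sum_i|z_i|^q)^{1/q}$ for a finite family of numbers, and use the same notation pointwise for functions.

\begin{definition}
For $1<q<\infty$, the \emph{$q$-concavity constant} $M_q(\rho)$ is the least $M$ such that
\begin{equation}\label{conc}
\big|(\rho(Z_i))\big|_q\le M\rho\big(|(Z_i)|_q\big)
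\end{equation}
for all finite families $(Z_i)$ in $\cL(S)$. It is $\infty$ if there is no such $M$. We say that $\rho$ has \emph{finite concavity} if $M_q(\rho)<\infty$ for some $q$.
\end{definition}

By monotone convergence it suffices to test \eqref{conc} on simple functions. The following facts are classical for Banach lattices \cite{LT}.

\begin{lemma}\label{basic}
Let $\rho$ be a coherent risk measure on $S$.
\begin{itemize}
\item[(a)] If $q<s$, then $1\le M_s(\rho)\le M_q(\rho)$.
\item[(b)] If $\int Z\,d\mu\le\rho(Z)\le L\int Z\,d\mu$ on $\cL(S)$ for some measure $\mu$, then $M_q(\rho)\le L$ for all $q$.
\item[(c)] If $\rho$ has finite concavity, $Z_k\downarrow Z$ and $\rho(Z_1)<\infty$, then $\rho(Z_k)\downarrow\rho(Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The single function $1$ gives $M_s\ge1$. Let $1/r=1/q-1/s$. For simple $Z_i$, choose $\theta_i\ge0$ with $|(\theta_i)|_r=1$ and $|(\theta_i\rho(Z_i))|_q=|(\rho(Z_i))|_s$. Apply \eqref{conc} to $(\theta_iZ_i)$ and use H\"older's inequality $|(\theta_iZ_i)|_q\le|(Z_i)|_s$.

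(b) By Minkowski's inequality, $|(\rho(Z_i))|_q\le L\int|(Z_i)|_q\,d\mu\le L\rho(|(Z_i)|_q)$.

(c) After a change on a null set, all the functions are finite. By subadditivity it suffices to show that $\rho(Z_k-Z)\to0$. Otherwise there is $\delta>0$ with $\sup_{l>k}\rho(Z_k-Z_l)=\rho(Z_k-Z)>\delta$ for all $k$. Choose $k_1<k_2<\cdots$ so that $Y_i=Z_{k_i}-Z_{k_{i+1}}$ has $\rho(Y_i)>\delta$. Since $|(Y_i)_{i\le j}|_q\le\sum_iY_i\le Z_1$, we get $j^{1/q}\delta\le M_q(\rho)\rho(Z_1)$ for all $j$, where $q$ is such that $M_q(\rho)<\infty$. This is impossible.
\end{proof}

By \eqref{L1} and part (b), all the risk measures of \cite{U} have finite concavity.

\subsection{Controlled Markov Chain Framework}

At time $n\ge0$ the state space $X_n$ and the action space $A_n$ are Polish. Each $x\in X_n$ has a nonempty set $A_n(x)\subset A_n$ of admissible actions. The one-step cost is a function $c_n:\K_n\to[0,\infty)$ on $\K_n=\{(x,a):a\in A_n(x)\}$.

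\begin{assumption}\label{A1}
If $(x^k,a^k)\in\K_n$, $x^k\to x$ and $c_n(x^k,a^k)\le r<\infty$ for all $k$, then a subsequence of $(a^k)$ converges to some $a\in A_n(x)$ with $c_n(x,a)\le r$.
\end{assumption}

This is the $\K$-inf-compactness of \cite{FKZ}. It makes the sublevel sets of $c_n$ closed in $X_n\times A_n$, so $c_n$ is lower semicontinuous (l.s.c.) and $\K_n$ is Borel. It holds if $c_n$ is l.s.c.\ and $A_n(\cdot)$ is compact-valued and upper semicontinuous in the sense of Berge.\footnote{We read the upper semicontinuity in \cite{U} in this sense. A closed graph and compact values do not suffice: for $A(0)=\{0\}$, $A(x)=\{0,1/x\}$ on $(0,1]$ and $c(x,a)=(1-a)_+$, the minimal cost is not l.s.c.}

A \emph{policy} is a sequence $\pi=(\pi_n)$ of Borel maps $\pi_n:X_n\to A_n$ with $\pi_n(x)\in A_n(x)$. As in \cite{U}, policies are deterministic and Markov.

\subsection{Conditional Risk Mappings}

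The transition from $(x,a)\in\K_n$ is evaluated by a coherent risk measure $\rho_{n,x,a}$ on $X_{n+1}$. Its set $\cA$ is the ambiguity set for the law of the next state.

\begin{assumption}\label{A2}
For $v\in\cL(X_{n+1})$, the function $(x,a)\mapsto\rho_{n,x,a}(v)$ is Borel on $\K_n$. It is l.s.c.\ if $v$ is l.s.c.
\end{assumption}

By a \emph{model} we mean data satisfying Assumptions \ref{A1} and \ref{A2}. A \emph{trajectory} is a sequence $(x_k,a_k)\in\K_k$, $k\ge n$, starting at any time $n$, in which each $x_{k+1}$ lies in the support of $\rho_{k,x_k,a_k}$.

Let $\rho_n$ be coherent risk measures on noise spaces $S_n$. A model is \emph{driven by} $(\rho_n)$ if there are Borel system functions $F_n:\K_n\times S_n\to X_{n+1}$ with
\begin{equation}\label{driven}
\rho_{n,x,a}(v)=\rho_n\big(v(F_n(x,a,\cdot))\big).
\end{equation}
In that case $M_q(\rho_{n,x,a})\le M_q(\rho_n)$. The next lemma shows that the setting of \cite{U} is of this kind.

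\begin{lemma}\label{source}
Let $\rho_n$ be law invariant, and suppose that the law $Q_n(\cdot\mid x,a)$ of $F_n(x,a,\cdot)$ is weakly continuous on $\K_n$. Then \eqref{driven} satisfies Assumption \ref{A2}.
\end{lemma}

\begin{proof}
For bounded $v$, the supremum in \eqref{dual} can be taken over a countable $L^1$-dense subset of $\cA$. Fubini's theorem then gives measurability, and monotone convergence extends it to all $v$.

Let $v$ be l.s.c.\ and $(x^k,a^k)\to(x,a)$ in $\K_n$. By Skorokhod's theorem there are random elements $Y_k\to Y$ a.s.\ on $[0,1]$ with laws $Q_n(\cdot\mid x^k,a^k)$ and $Q_n(\cdot\mid x,a)$. Then $v(Y)\le\liminf v(Y_k)$ a.s. Fatou's inequality and law invariance give the claim.
\end{proof}

\section{Main Problem}

Fix a discount factor $0<\gamma\le1$. For $v\in\cL(X_{n+1})$ and a policy $\pi$, put
\begin{gather*}
P_n^\pi v(x)=\gamma\rho_{n,x,\pi_n(x)}(v),\qquad
T_n^\pi v(x)=c_n(x,\pi_n(x))+P_n^\pi v(x),\\
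T_nv(x)=\inf_{a\in A_n(x)}\big\{c_n(x,a)+\gamma\rho_{n,x,a}(v)\big\}.
\end{gather*}
The nested cost of $\pi$ and the optimal cost are
\[
V_{n,N}^\pi=T_n^\pi\cdots T_{N-1}^\pi0,\qquad
V_n^\pi=\lim_{N\to\infty}V_{n,N}^\pi,\qquad
V_n^*=\inf_\pi V_n^\pi .
\]
The limit is increasing and may be infinite, and $V_n^\pi=T_n^\pi V_{n+1}^\pi$. The \emph{tail risk} of $\pi$ is
\[
t_{n,N}^\pi=P_n^\pi\cdots P_{N-1}^\pi V_N^\pi,\qquad N\ge n.
\]
It is the nested risk, seen from time $n$, of the costs paid from time $N$ on.

A sequence $v_n\in\cL(X_n)$ is a \emph{solution} of the optimality equations if
\begin{equation}\label{OE}
v_n=T_nv_{n+1},\qquad n\ge0.
\end{equation}
It is a \emph{subsolution} if $\le$ holds in \eqref{OE}, and a \emph{supersolution} if $\ge$ holds. Let $\cV$ be the class of sequences $v_n\in\cL(X_n)$ for which there are finite constants $C>0$ and $b_n\ge0$ with
\begin{equation}\label{class}
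v_n\le CV_n^*+b_n\quad(n\ge0),\qquad\gamma^nb_n\to0.
\end{equation}
For $\gamma<1$ this includes all sequences with $v_n\le C(1+V_n^*)$.

\begin{theorem}\label{main}
Let $0<\gamma\le1$, and let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(a)] The functions $V_n^*$ are l.s.c., solve \eqref{OE}, and lie below every supersolution. Some policy $\pi^*$ attains the infima in $T_nV_{n+1}^*$, and $V_n^{\pi^*}=V_n^*$ for all $n$.
\end{itemize}
Suppose in addition that for every trajectory the sequence $(\rho_{k,x_k,a_k})_k$ satisfies \eqref{K}. The exponent $q$ and the value of the product may depend on the trajectory. Then:
\begin{itemize}
\item[(b)] For every policy $\pi$, we have $t_{n,N}^\pi(x)\to0$ as $N\to\infty$ whenever $V_n^\pi(x)<\infty$.
\item[(c)] Every subsolution in $\cV$ lies below $V^*$. In particular, $V^*$ is the unique solution of \eqref{OE} in $\cV$.
\item[(d)] For every $w\in\cV$ with l.s.c.\ terms, $T_n\cdots T_{N-1}w_N\to V_n^*$ pointwise as $N\to\infty$.
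\end{itemize}
\end{theorem}

Part (a) is the conclusion of \cite[Theorem 3.1]{U}, and its proof is standard; compare \cite{CZ}. The improvement lies in (b)--(d) and in the following converse.

\begin{theorem}\label{exact}
Let $0<\gamma\le1$, and let $(\rho_n)_{n\ge0}$ be coherent risk measures, each of finite concavity. The following are equivalent.
\begin{itemize}
\item[(i)] The sequence $(\rho_n)$ satisfies \eqref{K}.
\item[(ii)] In every model driven by $(\rho_n)$, the only solution of \eqref{OE} in $\cV$ is $V^*$.
\item[(iii)] In every such model, conclusion (b) of Theorem \ref{main} holds.
\item[(iv)] In every such model, conclusion (d) of Theorem \ref{main} holds.
\end{itemize}
If \eqref{K} fails, then for each $\eta>0$ there is a model driven by $(\rho_n)$ with finite state spaces, two actions and finite optimal costs, in which the cost $v=V^{\pi^0}$ of some policy $\pi^0$ solves \eqref{OE} and satisfies
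\[
V_n^*\le v_n\le(1+\eta)V_n^*\quad(n\ge0),\qquad v_0>V_0^*.
\]
\end{theorem}

\begin{remark}
The constant $C$ in \eqref{class} cannot be replaced by any sequence $C_n\to\infty$, even without noise. Assume $C_n>1$ and put $r_n=\sup_{k\ge n}1/(C_k-1)$. With one state, one action and $c_n=\gamma^{-n}(r_n-r_{n+1})$, we have $V_n^*=\gamma^{-n}r_n$. Then $V_n^*+\gamma^{-n}$ is a second solution, and it is at most $C_nV_n^*$.
\end{remark}

\begin{remark}
In Theorem \ref{main}, ``every trajectory'' cannot be replaced by ``almost every trajectory under the nominal law''. Take states $0,1,2$ and one action. State $0$ moves to $0$ or $1$ with equal probability, state $1$ moves to $2$, and $2$ is absorbing. The only cost is $c_n(1)=\gamma^{-n}$. Almost every trajectory is absorbed, after which all concavity constants equal $1$. Under $\avr_{1/2}$, however, the equation at $0$ is $v_n(0)=\gamma\max\{v_{n+1}(0),\gamma^{-n-1}\}$ when $v=V^*$ at the other states. It is solved by $z\gamma^{-n}$ for every $z\ge1$.
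\end{remark}

\section{Proof of Main Results}

We begin with the usual selection argument.

\begin{lemma}\label{select}
Let $w\in\cL(X_{n+1})$ be l.s.c. Then $T_nw$ is l.s.c., and its infimum is attained by a Borel selector of $A_n(\cdot)$. If nonnegative l.s.c.\ functions $w^k$ increase to $w$, then $T_nw^k\uparrow T_nw$.
\end{lemma}

\begin{proof}
The function $u(x,a)=c_n(x,a)+\gamma\rho_{n,x,a}(w)$ is l.s.c.\ and dominates $c_n$. It therefore has the property in Assumption \ref{A1}. Consequently the sets $\{a:u(x,a)\le r\}$ are compact, the infimum is attained, and $T_nw$ is l.s.c.

The Borel set $\{(x,a)\in\K_n:u(x,a)=T_nw(x)<\infty\}$ has compact sections. By the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Ke}, it has a Borel selector on $\{T_nw<\infty\}$. On the remaining states every action is a minimizer, and we use the selector obtained for $w=0$.

Finally, define $u^k$ from $w^k$ in the same way and let $r=\lim_kT_nw^k(x)\le T_nw(x)$. If $r<\infty$, the sets $\{a:u^k(x,a)\le r\}$ are nonempty, compact and decreasing. A common point satisfies $u(x,a)\le r$, so $T_nw(x)=r$.
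\end{proof}

The next lemma is the main step towards uniqueness. Starting from a state with nonvanishing tail risk, it reaches another such state while collecting a factor $2$ in the product of concavity constants.

\begin{lemma}\label{path}
Suppose that every $\rho_{k,x,a}$ has finite concavity. Fix a policy $\pi$, and put
\[
t_k=\lim_{N\to\infty}t_{k,N}^\pi,\qquad B_k=\{x\in X_k:V_k^\pi(x)<\infty,\ t_k(x)>0\}.
\]
Let $x_n\in B_n$ and $1<q<\infty$. Then there are $l\ge n$ and states $x_{n+1},\dots,x_{l+1}$ such that, with $a_k=\pi_k(x_k)$, each $x_{k+1}$ lies in the support of $\rho_{k,x_k,a_k}$, and
\[
x_{l+1}\in B_{l+1},\qquad\prod_{k=n}^lM_q(\rho_{k,x_k,a_k})>2.
\]
\end{lemma}

\begin{proof}
We drop the superscript $\pi$ and write $c_k(x)=c_k(x,\pi_k(x))$. Since $V_N\ge P_NV_{N+1}$, the functions $t_{k,N}$ decrease in $N$ from $t_{k,k}=V_k$. So $t_k$ is well defined and $B_k$ is Borel. If $V_k(x)<\infty$, then $P_kV_{k+1}(x)<\infty$. In that case $\{V_{k+1}=\infty\}$ is null for $\rho_{k,x,\pi_k(x)}$, and Lemma \ref{basic}(c) gives
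\begin{equation}\label{harm}
t_k(x)=P_kt_{k+1}(x).
\end{equation}

\emph{Step 1: stopped costs.} We stop the process when it leaves the sets $B_k$ and charge the whole remaining cost at that moment. For a finite interval $I$ of times, put $u_k^I=0$ for $k>\max I$, and define backwards
\begin{equation}\label{stopped}
u_k^I=\begin{cases}
\one_I(k)\,c_k+P_ku_{k+1}^I&\text{on }B_k,\\
\one_I(k)\,V_k&\text{off }B_k.
\end{cases}
\end{equation}
Fix $N\ge n$. As $L\to\infty$, the functions $u_k^{[N,L)}$ increase to functions $u_k$ that satisfy \eqref{stopped} with $I=[N,\infty)$. Backward induction gives $u_k^{[N,L)}\ge V_{k,L}$ for $N\le k\le L$. Hence $u_N\ge V_N\ge t_N$.

A second backward induction gives $u_k\ge t_k$ on $\{V_k<\infty\}$ for all $k\le N$. Indeed, let $k<N$ and $V_k(x)<\infty$. If $x\notin B_k$, then $t_k(x)=0$. If $x\in B_k$, then $u_{k+1}\ge t_{k+1}$ outside a null set, so $u_k(x)=P_ku_{k+1}(x)\ge t_k(x)$ by \eqref{harm}.

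Thus for each $N\ge n$ there is $L>N$ with $u_n^{[N,L)}(x_n)>t_n(x_n)/2$.

\emph{Step 2: many disjoint intervals.} Choose $j$ with $j^{1/q}t_n(x_n)>4V_n(x_n)$. By Step 1 there are disjoint finite intervals $I_1,\dots,I_j$ with $u_n^{I_i}(x_n)>t_n(x_n)/2$. Put $\psi_k=|(u_k^{I_i})_{i\le j}|_q$. Each $k$ lies in at most one of the intervals. Therefore
\begin{equation}\label{psi1}
\psi_n(x_n)>2V_n(x_n),\qquad\psi_k\le V_k\text{ off }B_k,\qquad\psi_k=0\text{ for large }k.
\end{equation}
By Minkowski's inequality and \eqref{conc}, we also have
\begin{equation}\label{psi2}
\psi_k(x)\le c_k(x)+M_q(\rho_{k,x,\pi_k(x)})\,P_k\psi_{k+1}(x)
\end{equation}
at every $x\in B_k$ where this concavity constant is finite.

\emph{Step 3: the path.} Put $\lambda_n=2$. Suppose that we have reached $x_k\in B_k$ with $\psi_k(x_k)>\lambda_kV_k(x_k)$, and let $m_k=M_q(\rho_{k,x_k,a_k})$. If $m_k>\lambda_k$, we stop. Otherwise put $\lambda_{k+1}=\lambda_k/m_k\ge1$ and consider the set
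\[
\{\psi_{k+1}>\lambda_{k+1}V_{k+1}\}.
\]
By \eqref{psi1}, it is contained in $B_{k+1}$. It is not null for $\rho_{k,x_k,a_k}$, since otherwise \eqref{psi2} would give
\[
\psi_k(x_k)\le c_k(x_k)+\lambda_kP_kV_{k+1}(x_k)\le\lambda_kV_k(x_k).
\]
We choose $x_{k+1}$ in this set and in the support of $\rho_{k,x_k,a_k}$, and continue.

Since $\psi_k=0$ for large $k$, the construction stops at some time $l$. Then $m_l>\lambda_l$, which says that $m_n\cdots m_l>2$. Finally, $t_l(x_l)>0$ and \eqref{harm} show that $B_{l+1}$ is not null for $\rho_{l,x_l,a_l}$. We choose $x_{l+1}$ in $B_{l+1}$ and in the support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Put $W_{n,N}=T_n\cdots T_{N-1}0$. By Lemma \ref{select}, these functions increase in $N$ to an l.s.c.\ solution $(W_n)$ of \eqref{OE}, and some policy $\pi^*$ satisfies $W_n=T_n^{\pi^*}W_{n+1}$ for all $n$. Iterating this identity gives $W_n\ge V_{n,N}^{\pi^*}$, so $W_n\ge V_n^{\pi^*}\ge V_n^*$. Conversely, $W_{n,N}\le V_{n,N}^\pi$ for every $\pi$. Hence
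\begin{equation}\label{VI}
W_{n,N}\uparrow V_n^*=V_n^{\pi^*}.
\end{equation}
A supersolution $v$ satisfies $v_n\ge W_{n,N}$ by backward induction, and so $v\ge V^*$.

(b) Every pair $(x,a)\in\K_k$ begins a trajectory, so every $\rho_{k,x,a}$ has finite concavity. Suppose that some $B_n$ is nonempty. Apply Lemma \ref{path} repeatedly, with $q=2,3,4,\dots$, each time starting from the last state obtained. The pieces form a trajectory. For any fixed $q$, Lemma \ref{basic}(a) shows that all but finitely many pieces contribute a factor greater than $2$ to $\prod_kM_q(\rho_{k,x_k,a_k})$. This trajectory violates \eqref{K}, a contradiction.

(c) Subadditivity gives $T_k^\pi(f+g)\le T_k^\pi f+P_k^\pi g$. If $v$ satisfies \eqref{class}, then $v_N\le CV_N^\pi+b_N$ for every $\pi$, and therefore
\begin{equation}\label{upper}
T_n^\pi\cdots T_{N-1}^\pi v_N\le V_n^\pi+Ct_{n,N}^\pi+\gamma^{N-n}b_N.
\end{equation}
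If $v$ is a subsolution, the left side is at least $v_n$. Letting $N\to\infty$ and using (b) gives $v_n\le V_n^\pi$, this being trivial where $V_n^\pi=\infty$. Hence $v\le V^*$. Together with (a), this proves uniqueness.

(d) We have $W_{n,N}\le T_n\cdots T_{N-1}w_N\le T_n^{\pi^*}\cdots T_{N-1}^{\pi^*}w_N$. The claim follows from \eqref{VI}, \eqref{upper} and (b).
\end{proof}

For the converse we use a theorem of Maurey.

\begin{lemma}[{\cite[Theorem 1.f.7]{LT}}]\label{maurey}
Let $1<s<q<\infty$. Suppose that a Banach lattice satisfies $|(\|f_i\|)|_s\le C\|\sum_if_i\|$, with one constant $C$, for all finite families of pairwise disjoint elements. Then there is $M<\infty$ such that $|(\|f_i\|)|_q\le M\big\||(f_i)|_q\big\|$ for all finite families.
\end{lemma}

Let $\cS_m$ be the vector lattice of functions of $(s_m,s_{m+1},\dots)\in\prod_{k\ge m}S_k$ spanned by the finite products $\prod_k\one_{E_k}(s_k)$, where the sets $E_k\subset S_k$ are Borel. Suppose that $0\le f\in\cS_m$ depends only on $s_m,\dots,s_{N-1}$. Define $\cE_m(f)$ by applying $\rho_{N-1}$ in the variable $s_{N-1}$, then $\rho_{N-2}$ in $s_{N-2}$, and so on down to $\rho_m$. The result does not depend on the choice of $N$. The functional $\cE_m$ is monotone, subadditive and positively homogeneous.

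\begin{lemma}\label{pair}
Suppose that $\prod_{n\ge m}M_q(\rho_n)=\infty$ for every $q$. Then for each $\delta>0$ there are nonnegative $f,g\in\cS_m$ with
\[
\cE_m(f)=\cE_m(g)=1,\qquad\cE_m(f+g)\le1+\delta.
\]
\end{lemma}

\begin{proof}
Suppose that there is no such pair. Decreasing $\delta$, we may write $1+\delta=2^{1/r}$ with $r>1$. By monotonicity and homogeneity,
\[
\cE_m(f+g)\ge2^{1/r}\min\{\cE_m(f),\cE_m(g)\}\qquad\text{for all nonnegative }f,g\in\cS_m.
\]
We use a classical doubling argument; compare \cite[Section 1.f]{LT}. By induction, the value of $\cE_m$ at a sum of $2^k$ nonnegative functions is at least $2^{k/r}$ times the smallest of their values. Order a finite nonnegative family $(f_i)$ so that $\cE_m(f_i)$ is nonincreasing, and let $f$ be its sum. Taking $2^k\le i<2^{k+1}$ gives $\cE_m(f_i)\le(2/i)^{1/r}\cE_m(f)$. Hence
\begin{equation}\label{lower}
\sum_i\cE_m(f_i)^{2r}\le4\Big(\sum_{i\ge1}i^{-2}\Big)\cE_m\Big(\sum_if_i\Big)^{2r}.
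\end{equation}
Now $\|f\|=\cE_m(|f|)$ is a lattice seminorm on $\cS_m$. Factoring out its kernel and completing gives a Banach lattice, to whose positive cone \eqref{lower} extends by continuity. Fix $q>2r$. Lemma \ref{maurey} gives $M<\infty$ with
\begin{equation}\label{nested}
\big|(\cE_m(f_i))\big|_q\le M\,\cE_m\big(|(f_i)|_q\big)
\end{equation}
for all finite nonnegative families in $\cS_m$. Such a family lies in a finite-dimensional sublattice, so the lattice expression $|(f_i)|_q$ agrees with the pointwise one.

For $m\le k<N$, take any finite family $(Z_{k,i})_i$ of nonnegative simple functions on $S_k$ with $\rho_k(|(Z_{k,i})_i|_q)=1$. Apply \eqref{nested} to the family of all products $\prod_kZ_{k,i_k}(s_k)$. By homogeneity, $\cE_m(\prod_kZ_k(s_k))=\prod_k\rho_k(Z_k)$ for nonnegative simple $Z_k$. Both sides of \eqref{nested} therefore factorize, and we obtain
\[
\prod_{k=m}^{N-1}\big|(\rho_k(Z_{k,i}))_i\big|_q\le M.
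\]
Taking suprema over the families gives $\prod_{k=m}^{N-1}M_q(\rho_k)\le M$ for all $N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Since $M_q(\rho_{n,x,a})\le M_q(\rho_n)$, Theorem \ref{main} shows that (i) implies (ii)--(iv).

Suppose that (i) fails. Then $\prod_{n\ge m}M_q(\rho_n)=\infty$ for all $m$ and $q$. Otherwise, by Lemma \ref{basic}(a), we could increase $q$ until the first $m$ factors are finite as well.

\emph{Step 1: a model with one action.} Let $\theta=(1+\eta)^{1/3}$, and choose $\delta_k>0$ with $\prod_{k\ge0}(1+\delta_k)\le\theta$. Lemma \ref{pair} gives times $0=N_0<N_1<\cdots$ and nonnegative $f_k,g_k\in\cS_{N_k}$, depending only on the $s_n$ with $N_k\le n<N_{k+1}$, such that
\[
\cE_{N_k}(f_k)=\cE_{N_k}(g_k)=1,\qquad\cE_{N_k}(f_k+g_k)\le1+\delta_k.
\]
Choose finite Borel partitions $\mathcal C_n$ of $S_n$ such that these functions depend on each $s_n$ only through its cell. Let $X_n=\mathcal C_0\times\cdots\times\mathcal C_{n-1}$, with $X_0$ a single point. The system function appends the cell of $s_n$ to the state. Put $G_0=1$ and $G_k=g_0\cdots g_{k-1}$, which is a function on $X_{N_k}$. Define the costs by $c_n=\gamma^{-n}d_n$, where
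\[
d_{N_{k+1}}=G_kf_k\quad(k\ge0),\qquad d_n=0\text{ at all other times}.
\]
All spaces are finite, so both assumptions hold.

\emph{Step 2: its solutions.} In terms of $y_n=\gamma^nv_n$, equation \eqref{OE} reads
\begin{equation}\label{y}
y_n=d_n+\rho_n(y_{n+1}),
\end{equation}
where $\rho_n$ acts on the last coordinate. Suppose that $y_{N_{k+1}}=d_{N_{k+1}}+zG_{k+1}=G_k(f_k+zg_k)$ for a number $z\ge0$. Then \eqref{y} gives
\[
y_{N_k}=d_{N_k}+\Phi_k(z)G_k,\qquad\Phi_k(z)=\cE_{N_k}(f_k+zg_k).
\]
The function $\Phi_k$ is nondecreasing and $1$-Lipschitz, and
\[
\max\{1,z\}\le\Phi_k(z)\le(1+\delta_k)\max\{1,z\}.
\]
For $b\ge0$, the numbers $\Phi_k\circ\cdots\circ\Phi_{L-1}(b)$ therefore increase in $L$ to a limit $z_k(b)$, and
\[
z_k(b)=\Phi_k(z_{k+1}(b)),\qquad\max\{1,b\}\le z_k(b)\le\theta\max\{1,b\}.
\]
So $y_{N_k}=d_{N_k}+z_k(b)G_k$, completed by \eqref{y} at the other times, is a finite solution.

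For $b=0$ this solution is the limit of the finite horizon costs, so it corresponds to $V^*$. Let $v$ be the solution of \eqref{OE} obtained for $b=\theta^2$. We have $1\le z_k(0)\le\theta<\theta^2\le z_k(\theta^2)\le\theta^3$. Hence $v_0>V_0^*$, and $V_n^*\le v_n\le\theta^3V_n^*$ at the times $n=N_k$. By \eqref{y}, the same bounds hold at all times. Moreover, the tail risk satisfies $t_{0,N_k}\ge\cE_0(G_k)=1$ for all $k$. Thus (ii) and (iii) fail, and (iv) fails with $w=v$.

\emph{Step 3: the second action.} Add an action that costs $v_n(x)$ and leads to a new cost-free absorbing state. Extend $v$ by zero at that state. On functions vanishing there, the new operator at the old states is $w\mapsto\min\{v_n,T_nw\}$. Hence $v$ is still a solution. Since $W_{n,N}\le V_n^*\le v_n$, the finite horizon optimal costs are unchanged, and by \eqref{VI} so is $V^*$. The policy $\pi^0$ that always takes the new action has cost $v$.
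\end{proof}

\begin{remark}
Without the hypothesis of finite concavity, (ii) holds if and only if some tail $(\rho_n)_{n\ge m}$ satisfies \eqref{K}. If a tail does, Theorem \ref{main} gives uniqueness from time $m$ on, and \eqref{OE} determines the earlier functions. If no tail does, the construction above applies unchanged. When all $\rho_n$ are equal, taking the disjoint union of the $X_n$ as state space makes the counterexample time-homogeneous and countable.
\end{remark}

\subsection{An $\epsilon$-Optimal Approximation with a Stopping Rule}

The approximation in \cite[Section 4.1]{U} optimizes up to a finite horizon and then follows a reference policy. It relies on the tail of a finite cost being small. The following version uses a bound for the reference policy as terminal cost, and its error bound involves only finite horizon quantities.

\begin{theorem}\label{approx}
Assume all the hypotheses of Theorem \ref{main}, including \eqref{K} along every trajectory. Let $\pi^0$ be a policy with $V_n^{\pi^0}\le w_n$ for all $n$, where $w\in\cV$ has l.s.c.\ terms. Let $\pi^N$ use a Borel minimizer in $T_n(T_{n+1}\cdots T_{N-1}w_N)$ at each time $n<N$, and follow $\pi^0$ from time $N$ on. If $V_0^*(x)<\infty$, then
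\[
0\le V_0^{\pi^N}(x)-V_0^*(x)\le\Delta_N:=T_0\cdots T_{N-1}w_N(x)-T_0\cdots T_{N-1}0(x),
\]
and $\Delta_N\to0$. Thus, for any $\epsilon>0$, increasing $N$ until $\Delta_N\le\epsilon$ terminates with a policy that is $\epsilon$-optimal at $x$.
\end{theorem}

\begin{proof}
By monotonicity, $W_{0,N}\le V_0^*\le V_0^{\pi^N}\le T_0\cdots T_{N-1}w_N$. Both outer terms converge to $V_0^*$ by Theorem \ref{main}(d).
\end{proof}

Condition \eqref{K} is needed here too. In the model of Theorem \ref{exact}, any policy that agrees with $\pi^0$ from a fixed time $N$ on costs at least $T_0\cdots T_{N-1}v_N=v_0>V_0^*$. So no finite look-ahead improves on $\pi^0$.

\section{Applications}

We now evaluate \eqref{K} for law-invariant risk measures on $[0,1]$. A probability density $\zeta$ is \emph{dominated by} $\rho$ if $\E[\zeta Z]\le\rho(Z)$ for all $Z\ge0$.

\begin{lemma}\label{bounds}
Let $1/p+1/q=1$, and let $\rho$ be represented by a set $\cA$ of densities.
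\begin{itemize}
\item[(a)] Suppose that $\E[W(\sum_iw_i\zeta_i^p)^{1/p}]\le M\rho(W)$ for all simple $W\ge0$, all finite families $\zeta_i\in\cA$ and all probability vectors $(w_i)$. Then $M_q(\rho)\le M$.
\item[(b)] There is $\beta_q>0$, depending only on $q$, with the following property. If $\zeta,\zeta'$ are dominated by $\rho$ and $\E[\zeta\one_B]=\E[\zeta'\one_B]=\rho(\one_B)>0$, then
\[
M_q(\rho)\ge1+\beta_q\,\frac{\E\big[\one_B(\sqrt\zeta-\sqrt{\zeta'})^2\big]}{\rho(\one_B)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For simple $Z_i\ge0$, choose $(w_i)$ with $|(\rho(Z_i))|_q=\sum_iw_i^{1/p}\rho(Z_i)$. H\"older's inequality and the hypothesis give $\sum_iw_i^{1/p}\E[\zeta_iZ_i]\le M\rho(|(Z_i)|_q)$. Take the supremum over the $\zeta_i$.

(b) Let $U=(\zeta^p+(\zeta')^p)^{1/p}$. Put $Z=\one_B(\zeta/U)^{p-1}$ and $Z'=\one_B(\zeta'/U)^{p-1}$, both zero where $U=0$. Then $|(Z,Z')|_q\le\one_B$ and $\zeta Z+\zeta'Z'=\one_BU$. Hence
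\[
\E[\one_BU]\le\rho(Z)+\rho(Z')\le2^{1/p}M_q(\rho)\rho(\one_B).
\]
It remains to use the inequality
\[
\Big(\frac{s^p+t^p}2\Big)^{1/p}-\frac{s+t}2\ge\beta_q(\sqrt s-\sqrt t)^2,\qquad s,t\ge0.
\]
By symmetry and homogeneity it suffices to check this for $s=1$ and $0\le t<1$. There the left side divided by $(1-\sqrt t)^2$ is positive and continuous, and it tends to $(p-1)/2$ as $t\to1$.
\end{proof}

Taking $B=[0,1]$ and $\zeta'=1$, we obtain for every law-invariant $\rho$
\begin{equation}\label{hell}
M_q(\rho)\ge1+\beta_q\sup_{\zeta\in\cA}\E(\sqrt\zeta-1)^2.
\end{equation}
Thus \eqref{K} implies the convergence of Kakutani's series $\sum_n\E(\sqrt{\zeta_n}-1)^2$ for every choice of representing densities. Also, a constant law-invariant sequence satisfies \eqref{K} only if it is the expectation, for which $M_q=1$.

\subsection{Spectral Risk Measures}

Let $\phi$ be a nonincreasing probability density on $(0,1)$. Put $H(t)=\int_0^t\phi$ and $\bar\phi(t)=H(t)/t$. The risk measure with spectrum $\phi$ is
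\begin{equation}\label{spectral}
\rho_\phi(Z)=\int_0^\infty H\big(\bbP(Z>z)\big)\,dz.
\end{equation}
By the Hardy--Littlewood inequality, it is represented by the densities that have the same law as $\phi$. The spectrum of $\avr_\alpha$ is $\one_{(0,1-\alpha)}/(1-\alpha)$. Define
\[
D(\phi)=\sup_{0<t\le1}\frac1t\int_0^t\Big(\sqrt{\phi(s)/\bar\phi(t)}-1\Big)^2ds.
\]
The value at $t=1$ is the term in Kakutani's series. The other values measure the same quantity conditionally on a tail event.

\begin{theorem}\label{spec}
For bounded spectra $\phi_n$, the sequence $(\rho_{\phi_n})$ satisfies \eqref{K} if and only if $\sum_nD(\phi_n)<\infty$.
\end{theorem}

Formula \eqref{spectral} is a Lorentz norm. The link between its concavity constants and reverse H\"older inequalities for $\phi$ is known from \cite{J,KP}. We prove the estimates that we need.

\begin{proof}
Write $D=D(\phi)$. We show, with an absolute constant $C_0$, that
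\begin{equation}\label{twosided}
M_q(\rho_\phi)\ge1+\beta_qD\ \text{ for all }q,\qquad M_2(\rho_\phi)\le1+C_0D\ \text{ if }D\le1/64.
\end{equation}
This suffices, because each $M_2(\rho_{\phi_n})$ is finite by \eqref{L1}.

For the lower bound, fix $t$. Let $\zeta'$ equal $\bar\phi(t)$ on $B=(0,t)$ and $\phi$ elsewhere. It is nonincreasing, and $\int_0^s\zeta'\le H(s)$ by concavity of $H$. So $\E[\zeta'\one_E]\le H(\bbP(E))$ for all Borel $E$, and $\zeta'$ is dominated by $\rho_\phi$. Apply Lemma \ref{bounds}(b) with $\zeta=\phi$, and take the supremum over $t$.

For the upper bound, fix $t$, put $u=\phi/\bar\phi(t)$, and let $\langle\cdot\rangle$ denote the average over $(0,t)$. Since $\langle u\rangle=1$, the Cauchy--Schwarz inequality gives $\langle|u-1|\rangle\le\sigma:=2\sqrt D\le1/4$. Hence
\[
\bar\phi(t/2)/\bar\phi(t)\le1+2\langle(u-1)_+\rangle\le1+\sigma.
\]
This holds for every $t$. Therefore $\phi(s)\le\bar\phi(2^{-k}t)\le(1+\sigma)^k\bar\phi(t)$ for $s>2^{-k}t$, and
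\[
\langle(u-1)_+^2\rangle\le\sum_{k\ge1}2^{-k}\big((1+\sigma)^k-1\big)^2\le\sigma^2\sum_{k\ge1}k^2(25/32)^k.
\]
Also $(1-u)_+^2\le4(\sqrt u-1)^2$. Together these give $\langle u^2\rangle\le1+C_0D$, that is,
\[
t\int_0^t\phi^2\le(1+C_0D)H(t)^2.
\]
Now let $U=(\sum_iw_i\zeta_i^2)^{1/2}$, where each $\zeta_i$ has the law of $\phi$. If $\bbP(E)=t$, then
\[
\E[U\one_E]\le\Big(t\sum_iw_i\E[\zeta_i^2\one_E]\Big)^{1/2}\le\Big(t\int_0^t\phi^2\Big)^{1/2}\le(1+C_0D)H(t).
\]
Integrating over the level sets of $W$ gives $\E[UW]\le(1+C_0D)\rho_\phi(W)$. Lemma \ref{bounds}(a) completes the proof of \eqref{twosided}.
\end{proof}

\begin{corollary}\label{avar}
Let $0\le\alpha_n<1$ and $0\le\kappa_n\le1$.
\begin{itemize}
\item[(a)] The sequence $\avr_{\alpha_n}$ satisfies \eqref{K} if and only if $\sum\alpha_n<\infty$.
\item[(b)] If all $\alpha_n\ge1/2$, the sequence $(1-\kappa_n)\E+\kappa_n\avr_{\alpha_n}$ satisfies \eqref{K} if and only if $\sum\kappa_n^2/(1-\alpha_n)^2<\infty$.
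\end{itemize}
\end{corollary}

\begin{proof}
(a) Direct computation gives $D=2(1-\sqrt{1-\alpha})\in[\alpha,2\alpha]$.

(b) Put $\tau=\kappa/(1-\alpha)$, so that $\phi=1-\kappa+\tau\one_{(0,1-\alpha)}$. Since $\bar\phi\ge1$, we have $|\phi/\bar\phi(t)-1|\le\tau$, and so $D\le\tau^2$. For $t=2(1-\alpha)$, the ratio $\phi/\bar\phi(t)$ takes the values $1\pm h$ on $(0,t)$, where $h=\tau/(2-2\kappa+\tau)$. As $\min\{1,\tau\}/3\le h\le1$, we get $D\ge h^2/6\ge\min\{1,\tau^2\}/54$.
\end{proof}

Two cases of (b) show where the criterion lies. For $\alpha_n=1/2$ and $\kappa_n=1/(n+1)$, uniqueness holds in every model. Yet the nested risk of the event $\{s_n<1/2\text{ for all }n<N\}$ is $\prod_{n<N}(1+\kappa_n)=N+1$ times its probability. So the nested functional is not bounded by a multiple of the expectation.

For $\kappa_n=1-\alpha_n=2^{-n-1}$, all representing densities satisfy $\E(\sqrt{\zeta_n}-1)^2\le\E|\zeta_n-1|\le2^{-n}$. Kakutani's series converges geometrically, and nevertheless uniqueness fails in some model.

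\subsection{Mean--Semideviation Risk Measures}

Let $1\le r<\infty$, with conjugate exponent $r'$, and let $0\le\kappa\le1$. The risk measure $\rho^\kappa(Z)=\E Z+\kappa\|(Z-\E Z)_+\|_r$ is represented by the densities
\begin{equation}\label{semi}
\zeta=1+\kappa(h-\E h),\qquad h\ge0,\quad\|h\|_{r'}\le1,
\end{equation}
and we use these to define it on all of $\cL([0,1])$. The case $r=1$ is the mean-deviation measure in the investment example of \cite{U}.

\begin{theorem}\label{semidev}
Let $p=\min\{2,r'\}$. Each $\rho^\kappa$ has finite concavity, and $(\rho^{\kappa_n})$ satisfies \eqref{K} if and only if $\sum_n\kappa_n^p<\infty$.
\end{theorem}

\begin{proof}
Since $\rho^0=\E$, we may take $\kappa>0$. If $p=2$, put $h=\one_B$ with $\bbP(B)=1/2$, so that $\zeta=1\pm\kappa/2$. If $p=r'<2$, put $h=\one_B/\kappa$ with $\bbP(B)=\kappa^p/2$, so that $\zeta\ge3/2$ on $B$. In both cases \eqref{hell} gives $M_q(\rho^\kappa)\ge1+\beta_q\kappa^p/40$ for every $q$. This proves necessity.

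For the remaining claims we show that $M_q(\rho^\kappa)\le1+4\kappa^p$ when $q$ is conjugate to $p$. Let $\zeta_i=(1-\kappa\E h_i)+\kappa h_i$ be as in \eqref{semi}, and let $(w_i)$ be a probability vector. Put
\[
U=\Big(\sum_iw_i\zeta_i^p\Big)^{1/p},\qquad b=\Big(\sum_iw_i(1-\kappa\E h_i)^p\Big)^{1/p}.
\]
By Minkowski's inequality, $U=b+\kappa h$ with $0\le h\le(\sum_iw_ih_i^p)^{1/p}$. Since $p\le r'$, this gives $\|h\|_{r'}\le1$. Hence $U$ is a density of the form \eqref{semi} plus the constant $\E U-1$. The constant is nonnegative because $U\ge\sum_iw_i\zeta_i$. It follows that
\[
\E[UW]\le\rho^\kappa(W)+(\E U-1)\E W\le\E U\cdot\rho^\kappa(W),\qquad W\ge0.
\]
To bound $\E U$, we use $(1+t)^p\le1+pt+|t|^p$ for $t\ge-1$. For $t\ge0$ this follows by integrating $(1+t)^{p-1}\le1+t^{p-1}$. For $t<0$ it follows by multiplying $(1+t)^{p-1}\le1+(p-1)t$ by $1+t$. Thus
\[
\E\zeta_i^p\le1+\kappa^p\|h_i-\E h_i\|_p^p\le1+4\kappa^p,
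\]
and $\E U\le(\E U^p)^{1/p}\le1+4\kappa^p$. Now apply Lemma \ref{bounds}(a).
\end{proof}

\subsection{Time-Homogeneous Models}

Theorem \ref{main} involves only the mappings met along a trajectory. It therefore also applies to some models whose risk attitude does not depend on time. In both examples below, the costs satisfy Assumption \ref{A1} and the transition law $Q$ is weakly continuous. No growth bound on the costs is needed.

\emph{Rare shocks.} Use one fixed $\avr_\alpha$, and suppose that
\[
Q(\cdot\mid x,a)=(1-\varepsilon)\delta_y+\varepsilon\nu,
\]
where the shock probability $\varepsilon$, the point $y$ and the probability measure $\nu$ depend on $(x,a)$. The ambiguity set consists of the probability measures below $Q/(1-\alpha)$. If $\varepsilon'=\varepsilon/(1-\alpha)<1$, it contains $\mu=(1-\varepsilon')\delta_y+\varepsilon'\nu$, and
\[
\int v\,d\mu\le\rho_{x,a}(v)\le v(y)+\varepsilon'\int v\,d\nu\le\frac1{1-\varepsilon'}\int v\,d\mu.
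\]
Lemma \ref{basic}(b) gives $M_q(\rho_{x,a})\le1/(1-\varepsilon')$ in this case, and $M_q(\rho_{x,a})\le1/(1-\alpha)$ always. So all conclusions of Theorem \ref{main} hold if $\sum_k\varepsilon(x_k,a_k)<\infty$ along every trajectory.

\emph{Risk aversion that decreases with experience.} Let the action set be finite, and let the state include the number $j$ of past uses of one unfamiliar action. Evaluate that action by the mean--semideviation $\rho^{\kappa_j}$, and the other actions by the expectation. Assumption \ref{A2} follows by applying Lemma \ref{source} separately for each action and each $j$. Each weight $\kappa_j$ is used at most once along a trajectory. By Theorem \ref{semidev}, all conclusions of Theorem \ref{main} hold if $\sum_j\kappa_j^p<\infty$, however the uses of the action are spread over time.

\end{document}
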